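# Connected Cake Cutting in Rounds with Free Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze how many cuts are needed to divide a cake proportionally among $n$ players, with connected pieces, in $k$ rounds of interaction. Brânzei, Paparas, and Recker showed that for fixed $k$ this takes $\Theta(n^{1+1/k})$ Robertson–Webb queries, with or without randomness, and that cut queries alone attain the bound. We ask what happens in their model when evaluation queries are free.

The answer is governed by $P_k$, the largest product of positive integers that sum to $k+1$. The optimal number of cuts is

- $n^{1+1/(P_k-1)}$ in expectation for randomized protocols, up to a polylogarithmic factor, for every $k$; and
- $\Theta(n^{1+1/k})$ for deterministic protocols, for every fixed $k$.

Thus for fixed $k$ neither coins nor free evaluations help on their own, while together they give a polynomial saving exactly when $k\ge4$. Randomized protocols reach $O(n)$ expected cuts in $3\log_3\log n\pm O(1)$ rounds and no fewer, whereas deterministic protocols need $\Omega(\log n)$ rounds.

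## 1 Introduction

We study the tradeoff between cuts and rounds in proportional cake cutting with connected pieces. This reveals a polynomial gap between randomized and deterministic protocols that is invisible when all queries are counted.

More precisely, the cake is $[0,1]$ and each player $a\in[n]$ has a private nonnegative value density of total mass $1$. Let $F_a(y)$ be the value of $[0,y]$ to $a$. A protocol has two kinds of queries:

- $\mathrm{Cut}_a(\alpha)$ returns the leftmost $y$ with $F_a(y)=\alpha$, which becomes a *cut point*.
- $\mathrm{Eval}_a(y)$ returns $F_a(y)$ for an existing cut point $y$.

The queries of a round are issued together and depend only on earlier rounds. In particular, a cut point can first be evaluated in the round after it is made.

Brânzei, Paparas, and Recker [4] showed that a connected proportional allocation takes $\Theta(kn^{1+1/k})$ queries in $k\le\log n$ rounds. Their protocol is deterministic and never evaluates anything, and their lower bound converts evaluations into cuts. In their accounting, neither evaluations nor coins are of any use.

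An older measure, going back to Steinhaus [10] and to Even and Paz [6], charges only for cuts. Under this measure, with unlimited rounds, $O(n)$ expected cuts suffice [6]. This raises the following question: *what are free evaluations worth when there are only $k$ rounds?* We determine the optimal exponent for every $k$.

### 1.1 Our results

**Notation.** Logarithms are in base $2$ unless indicated. Let $P_k$ be the largest product of positive integers with sum $k+1$. Then $P_0,P_1,P_2,P_3=1,2,3,4$ and $P_{k+3}=3P_k$ for $k\ge1$.

**Definition 1 (Cake cutting with free evaluations).** In the problem $\mathrm{cuts}_{n,k}$, a protocol has $k$ rounds. It must partition the cake at cut points into $n$ intervals and give each player one that the player values at least $1/n$. Its cost is the number of Cut queries.

We write $\mathcal R_{1-p}(\mathrm{cuts}_{n,k})$ for the optimal expected cost, on a worst case input, of a randomized protocol that succeeds with probability at least $p$ on every input. We write $\mathrm{Det}(\mathrm{cuts}_{n,k})$ for the optimal worst case cost of a deterministic protocol that always succeeds.

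#### 1.1.1 Randomized Protocols

**Theorem 1 (Randomized protocols on worst case input).** *There is an absolute constant $C_0$ such that for all $n\ge2$, $k\ge1$, and $p\in(0,1]$, with $q=n^{1/(P_k-1)}$,*
$$2^{-17}\,pnq\;\le\;\mathcal R_{1-p}(\mathrm{cuts}_{n,k})\;\le\;C_0\,pnq\log^9(2q).$$

The resulting exponents of $n$ are as follows.

| Rounds $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| All queries counted [4] | 2 | 3/2 | 4/3 | 5/4 | 6/5 | 7/6 | 8/7 | 9/8 |
| Only cuts counted | 2 | 3/2 | 4/3 | 6/5 | 9/8 | 12/11 | 18/17 | 27/26 |

For $k\le3$ the protocol of [4] meets our lower bound. For $k\ge4$ we do not know whether a logarithmic factor is necessary. For fixed $k$ and $p$, the lower bound also holds when evaluations and boundaries are allowed at arbitrary points, provided the number of queries is bounded by some function of $n$ (Proposition 3).

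#### 1.1.2 Deterministic Protocols

**Theorem 2 (Deterministic protocols on worst case input).** *For all $n\ge2$ and $k\ge1$,*
$$\tfrac1{128}\,n^{1+1/k}\;\le\;\mathrm{Det}(\mathrm{cuts}_{n,k})\;\le\;O(kn^{1+1/k}).$$

The upper bound here is that of [4]. The constants in Theorems 1 and 2 do not depend on $k$, and $P_k=\Theta(3^{k/3})$. We therefore obtain the next corollary.

**Corollary 1 (Rounds needed for a linear number of cuts).** *Fix a sufficiently large constant $C$. The least $k$ with $\mathcal R_0(\mathrm{cuts}_{n,k})\le Cn$ is $3\log_3\log n\pm O(1)$. In contrast, $\mathrm{Det}(\mathrm{cuts}_{n,k})\le Cn$ requires $k=\Omega(\log n)$.*

#### 1.1.3 Immediate Evaluations

The sequence $P_k$ comes from the round that passes between making a cut and evaluating it. Say that evaluations are *immediate* if each round consists of a batch of cuts followed by a batch of evaluations, which may refer to those cuts.

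**Theorem 3 (Immediate evaluations).** *Suppose evaluations are immediate. Let $n\ge2$, $k\ge1$, $p\in(0,1]$, and $q=n^{1/(2^k-1)}$. The optimal expected number of cuts with success probability $p$ is $\Omega(pnq)$ and $O(pnq\log^{11}(2q))$, with absolute constants. Theorem 2 holds unchanged.*

### 1.2 Related work

**Counting cuts.** Even and Paz [6] gave the recursive halving protocol with $O(n\log n)$ cuts. They also gave a randomized version with $O(n)$ expected cuts, in which randomly chosen players cut and the others evaluate. Our protocol builds on both ideas, although their recursion has logarithmic depth. Woeginger and Sgall [12] obtained approximate proportionality deterministically with $O(n)$ cuts, and Arndt, Moseley, Im, and Pruhs [2] recently obtained exact proportionality. To our knowledge, the number of cuts for $n$ players with a given number of rounds has not been studied.

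**Counting all queries.** Lower bounds of $\Omega(n\log n)$ were proved in [12] for connected pieces and in [5] for deterministic protocols with arbitrary pieces. Arndt, Pruhs, and Tran [3] give a proof for randomized protocols with connected pieces. Without connectivity, $O(n)$ expected queries suffice [9]. The closest work to ours is [4], whose lower bound combines the instances of [12] with a sorting bound of Alon and Azar [1]. All of these lower bounds charge for evaluations. Our hard instances are a multiscale variant of those in [12], and the argument that they force the order of the pieces comes from that paper.

**Parallel complexity.** Valiant [11] showed that maximum finding and merging take $O(\log\log n)$ rounds of $n$ comparisons. The exponent $1+1/(2^k-1)$ of Theorem 3 is familiar from these problems in $k$ rounds [8, 11]. Our use of a sample to bracket an unknown threshold follows Floyd and Rivest [7].

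## 2 Randomized protocols

Theorem 1 follows from Propositions 1 and 2. The full proofs are in Appendices A and B.

### 2.1 Randomized protocol on worst case input

**Proposition 1.** *For $n\ge2$, $k\ge1$, $p\in(0,1]$, and $q=n^{1/(P_k-1)}$, we have $\mathcal R_{1-p}(\mathrm{cuts}_{n,k})=O(pnq\log^9(2q))$.*

*Proof sketch.* Ignoring logarithms, a *phase* splits $m$ players into $s$ groups using $s^{3/2}+m$ cuts.

**Step 1.** About $s$ sampled players each cut at $\sqrt s$ evenly spaced values. This locates each of them coarsely.

**Step 2.** Each sampled player cuts at about $\sqrt s$ finer values near its coarse location.

**Step 3.** All $m$ players evaluate these cuts, which determines the group of most players.

The undecided players are settled during the first round of the next phase. With a budget of $q$ cuts per player we can afford $s^{3/2}=qm$, so the new group size $m'=m/s$ satisfies $qm'=(qm)^{1/3}$. Every three rounds thus take a cube root. The protocol of [4] handles the last one, two, or three rounds. ∎

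### 2.2 Lower bounds for randomized protocols

**Proposition 2.** *With the same parameters, $\mathcal R_{1-p}(\mathrm{cuts}_{n,k})\ge2^{-17}pnq$.*

We hide the players in a hierarchy of blocks. Evaluations reveal nothing about the inside of a block until one of its own players cuts there. A protocol can spend several rounds steering a few players toward their blocks, and it can overlap such efforts. We show that each success requires some round in which the protocol locates a player much more precisely than before, and that each cut has a small chance of achieving this. The inequality $P_{i+h}\ge hP_i$ lets one choice of block sizes defeat efforts of every length $h$.

The bound does not depend on restricting evaluations to cut points.

**Proposition 3.** *Fix $k$ and $p>0$, and allow evaluations and final boundaries at arbitrary points. A $k$-round protocol with success probability $p$, whose number of queries is bounded by some function of $n$, makes $\Omega(n^{1+1/(P_k-1)})$ expected cuts on a worst case input as $n\to\infty$.*

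## 3 Deterministic protocols and immediate evaluations

Against a deterministic protocol, an adversary can choose the next partition into blocks after seeing each batch of cuts. It sets aside the few players who cut often and places the rest where they have not cut.

**Proposition 4.** *For $n\ge2$ and $k\ge1$, we have $\mathrm{Det}(\mathrm{cuts}_{n,k})\ge n^{1+1/k}/128$, even with immediate evaluations.*

With coins and immediate evaluations, a single round replaces $qm$ by roughly its square root.

**Proposition 5.** *With immediate evaluations and $q=n^{1/(2^k-1)}$, the optimal expected number of cuts with success probability $p$ is $\Omega(pnq)$ and $O(pnq\log^{11}(2q))$.*

Together with the protocol of [4], these give Theorems 2 and 3.

## Roadmap to the appendix

Appendix A gives the randomized protocol. Appendix B gives the hard instances and the lower bounds. Appendix C treats immediate evaluations, and Appendix D collects folklore lemmas.

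## A Appendix: Upper bound

### A.1 Randomized protocol

Player $a$ *cuts at level $i$* when it answers $\mathrm{Cut}_a(i/n)$. A *task* of size $m$ consists of a set $A$ of $m$ players and a run of positions $\ell+1,\dots,\ell+m$. To solve it is to order $A$ as $a_{\ell+1},\dots,a_{\ell+m}$ and find cut points $y_i$ with
$$F_{a_i}(y_i)\;\ge\;i/n\;\ge\;F_{a_{i+1}}(y_i)\qquad(\ell<i<\ell+m).\tag{1}$$
A solution for all $n$ players gives a connected proportional allocation: player $a_i$ receives $[y_{i-1},y_i]$, where $y_0=0$ and $y_n=1$.

So that consecutive phases can overlap, a protocol for a task initially knows only a *pool* $U\supseteq A$ with $|U|\le2m$. It learns $A$ at the end of its first round. Both sets are fixed before its coins are tossed.

**The cut-only protocol [4].** For $r\le3$, a task can be solved in $r$ rounds with $O(m^{1+1/r})$ cuts. In each round, divide every current run into at most $\lceil m^{1/r}\rceil$ nearly equal parts, and let its players cut at the dividing levels. From left to right, fill each part with the remaining players whose cuts at its last level are smallest, and use the largest of those cuts as the boundary. The last part takes the players left over. In the first round the whole pool cuts, which at most doubles the cost.

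**Lemma 1 (One phase).** *Consider a task of size $m\ge2$. Let $L=\lceil\log m\rceil$, and let $s$ be a power of $4$ with $4\le s\le m/(4L^5)$. There is a four-round procedure with $O(s^{3/2}L^5+m/L)$ expected cuts that always either solves the task or reduces it to $s$ tasks of size at most $\lceil m/s\rceil$. In the latter case, their pools are known after round 3 and their player sets after round 4.*

The smaller tasks start in round 4, so a phase uses up three rounds. We prove the lemma in Section A.2.

**Proof of Proposition 1.** It suffices to treat $p=1$, since as in [4] we can run the protocol with probability $p$ and otherwise do nothing.

Let $\beta=\max(\beta_0,q)$ for a large absolute constant $\beta_0$. Write $k=3t+r$ with $r\in\{1,2,3\}$, so that $P_k=3^t(r+1)$. Handle a task of size $m$ as follows.

- If only $r$ rounds remain, run the cut-only protocol in $r$ rounds.
- Otherwise, if $m\le\beta^2$, run it in two rounds, at cost $O(\beta m)$.
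- Otherwise, run a phase in which $s$ is the largest power of $4$ not exceeding $(\beta m)^{2/3}/(4L^5)$.

In the last case $(\beta m)^{2/3}\le m$, and $s\ge4$ because $\beta_0$ is large, so Lemma 1 applies. The phase costs $O(\beta m/L)$. Each new size $m'\le2m/s$ satisfies
$$\beta m'\le32L^5(\beta m)^{1/3}.\tag{2}$$

*Cost of the phases.* By (2) and the choice of $\beta_0$, we have $m'\le\sqrt m$. Charge each phase evenly to its positions. The charges $O(\beta/\log m)$ to one position are dominated by a geometric series, so all phases together cost $O(\beta n)$.

*Cost of the last $r$ rounds.* Put $x=\log(\beta m)$ and $x'=\log(\beta m')$. Since $L\le x$, inequality (2) gives $x'\le x/3+5\log(2x)$. Let $\phi(x)=x-9\log x$. For $x\ge\log\beta_0$ this function is increasing and at least $x/2$, and
$$\phi(x')\;\le\;x/3+5\log(2x)-9\log(x/3)\;\le\;\phi(x)/3.$$
Initially $\phi(x)\le\log(\beta n)\le P_k\log\beta$. Hence after $t$ phases we have $\phi(x)\le(r+1)\log\beta$. It follows that $x\le8\log\beta$ and $m\le\beta^r(8\log\beta)^9$. The cut-only protocol then costs $O(\beta\log^9\beta)$ per position.

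The total is $O(n\beta\log^9\beta)=O(nq\log^9(2q))$. ∎

### A.2 Lemmas for the upper bound

The phase uses the following construction twice.

**Trimming.** Take a binary tree in which each internal node $v$ has children $v0,v1$ and carries a linear order on a set $X$. Take a margin $\Delta\ge0$ and weights $\mu_v\ge0$ with $\mu_v=\mu_{v0}+\mu_{v1}$. Put $b_v=\lfloor\mu_v+\Delta\rfloor$. Starting from $K_{\rm root}=X$, define:

- $K_{v0}$ is $K_v$ without its $b_{v1}$ highest members.
- $K_{v1}$ is $K_v$ without its $b_{v0}$ lowest members.
- $W_v=K_v\setminus(K_{v0}\cup K_{v1})$.
- $R_v$ is the union of $W_u$ over the proper ancestors $u$ of $v$.

Removing more members than a set has leaves it empty.

**Lemma 2.** *Suppose the tree has depth at most $L$, where $L\ge5$.*

*(a) If $|X|\ge\mu_{\rm root}-\Delta$, then $|R_v|\le L^2\Delta$ for all $v$.*

*(b) Let $X_{\rm root}=X$ and $X_v=X_{v0}\sqcup X_{v1}$ for all internal $v$. If $K_v\subseteq X_v$ for all $v$, then $X_v\subseteq K_v\cup R_v$ for all $v$.*

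*Proof.* (a) By induction, $|K_v|\ge\mu_v-(d+1)\Delta$ at depth $d$. A member of $W_v$ is among both the $b_{v0}$ lowest and the $b_{v1}$ highest members of $K_v$. Thus
$$|W_v|\le\max(0,\,b_{v0}+b_{v1}-|K_v|)\le(d+3)\Delta.$$
Summing over $d<L$ gives at most $L(L+5)\Delta/2\le L^2\Delta$.

(b) Let $x\in X_v\setminus K_v$, and let $u$ be the deepest ancestor of $v$ with $x\in K_u$. Then $x\notin K_w$ for the child $w$ of $u$ toward $v$. For the other child $w'$, we have $x\notin X_{w'}\supseteq K_{w'}$. So $x\in W_u$. ∎

**Proof of Lemma 1.** Write $s=4^h$. Halve the run of positions recursively, as evenly as possible, to obtain a complete binary tree of depth $2h\le L$. Node $v$ has $m_v$ positions. The level $i_v$ of an internal node is the last position of its left child. Call a node *upper* if its depth is less than $h$, and *middle* if its depth is $h$.

A linear order on $A$ at each internal node defines a *routing*. The root receives $A$, and each internal $v$ sends its $m_{v0}$ lowest players left and the others right.

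A *mark* of $a$ at $v$ is any point $z$ with $F_a(z)=i_v/n$. Suppose the orders sort the players by marks, and let $y_{i_v}$ be the largest mark sent left. Then $F_a(y_{i_v})\ge i_v/n$ for the players sent left, and $F_a(y_{i_v})\le i_v/n$ for those sent right. By (1), it suffices to find such a routing in which every $y_{i_v}$ is a known cut point. The leaves are then the smaller tasks.

Let $z_a(v)=\mathrm{Cut}_a(i_v/n)$. Let $<^*_v$ sort by $z_a(v)$, with ties broken by index, and let $(A^*_v)$ be the resulting routing. It does not depend on the coins of the phase. Set
$$g=\Bigl\lfloor\frac m{sL^4}\Bigr\rfloor,\qquad\rho=\frac{4L}g,\qquad\Delta_1=3\sqrt{\rho mL},\qquad\Delta_2=Lg.$$
Then $\rho\le1$ and $4sL^5\le\rho m\le8sL^5$.

**Round 1.** Sample each player of the pool independently with probability $\rho$. Every sampled player cuts at the level of every upper node. Once $A$ is known, let $S$ be its set of sampled players. Trim $S$ down to depth $h$ with orders $<^*_v$, weights $\rho m_v$, and margin $\Delta_1$. Denote the resulting sets by $K'_v,R'_v$.

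**Round 2.** For each middle node $u$, every player of $K'_u\cup R'_u$ cuts at the levels of all internal nodes in the subtree rooted at $u$.

**Round 3.** Every player of $A$ evaluates every cut point from rounds 1 and 2.

Call the points cut at level $i_v$ in those two rounds the *pivots* of $v$. They divide the cake into *cells*, each containing its right endpoint. Since $z_a(v)\le y$ exactly when $F_a(y)\ge i_v/n$, we learn which cell contains $z_a(v)$.

Densities may vanish, so ties need care. Call $a$ *tight* at $v$ if the right endpoint of its cell is both a pivot and a mark of $a$. Otherwise call $a$ *loose*. The *final mark* of a tight player is that pivot, and the final mark of a loose player is $z_a(v)$. Let $<_v$ sort by final marks, with ties broken by index. Its routing $(A_v)$ is the one we will compute.

The order $<_v$ is now known except among loose players of the same cell. Sorting those players by index instead gives a known order $\prec_v$. Trim $A$ on the whole tree with orders $\prec_v$, weights $m_v$, and margin $\Delta_2$, obtaining sets $K_v,W_v,R_v$. An internal node $v$ *passes* if none of its cells has more than $\Delta_2$ loose members of $K_v$.

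**Round 4.** If some node does not pass, solve the task with the one-round cut-only protocol. Otherwise, start the task at each leaf $w$ with pool $K_w\cup R_w$. In the same round, for each internal $v$, every player of $R_v\cup W_v$ cuts at level $i_v$.

*Correctness.* Suppose $v$ passes and $K_v\subseteq A_v$. A player of $K_{v0}$ has at least $m_{v1}+\Delta_2$ members of $K_v$ above it in $\prec_v$. At most $\Delta_2-1$ of these comparisons differ in $<_v$. So at least $m_{v1}+1$ members of $A_v$ are above it in $<_v$. It therefore belongs to $A_{v0}$ and is not its highest member. Symmetrically, $K_{v1}\subseteq A_{v1}$. By induction,
$$K_v\subseteq A_v\quad\text{whenever all proper ancestors of }v\text{ pass.}\tag{3}$$

Now suppose all nodes pass. Lemma 2 gives $A_v\subseteq K_v\cup R_v$ and $|R_v|\le L^3g\le m/(sL)$. Thus the pool of a leaf $w$ contains $A_w$ and has at most $2m_w$ members.

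At an internal node $v$, every member of $A_v$ outside $K_{v0}\cup K_{v1}$ lies in $R_v\cup W_v$. After round 4, its final mark is a known cut point. Hence, from the root downward, we can determine $A_{v0}$, $A_{v1}$, and $y_{i_v}$.

*Expected number of cuts.* Round 1 makes at most $2\rho m\sqrt s=O(s^{3/2}L^5)$ expected cuts. For an internal node $v$, let $\bar v$ be the root if $v$ is upper, and otherwise its middle ancestor, possibly $v$ itself. Consider two events:

- **(E1)** $\bigl||S\cap A^*_v|-\rho m_v\bigr|\le\Delta_1$ for every $v$ of depth at most $h$.
- **(E2)** For every internal $v$, any $g$ consecutive members of $A^*_{\bar v}$ in the order $<^*_v$ include a member of $S$.

Since $\Delta_1\le\rho m$, the Chernoff bound shows that each condition in (E1) fails with probability at most $2e^{-\Delta_1^2/(3\rho m)}=2e^{-3L}$. Each of the at most $m^2$ conditions in (E2) fails with probability at most $e^{-\rho g}=e^{-4L}$. So both events hold with probability $1-O(m^{-2})$. Every round makes at most $2m^2$ cuts, so failure contributes $O(1)$ to the expectation. From now on, assume both events.

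By (E1), $K'_v\subseteq S\cap A^*_v$ down to depth $h$. Indeed, if this holds at $v$, then the members of $K'_v$ in $A^*_{v1}$ are its highest ones and number at most $\lfloor\rho m_{v1}+\Delta_1\rfloor$. They are all removed in forming $K'_{v0}$, and the other child is symmetric. For a middle node $u$, Lemma 2 now gives
$$S\cap A^*_u\subseteq K'_u\cup R'_u,\qquad|K'_u\cup R'_u|\le\rho m_u+(L^2+1)\Delta_1=O(\sqrt s\,L^5).$$
So round 2 makes $O(s^{3/2}L^5)$ cuts. Moreover, for each internal $v$, every member of $S\cap A^*_{\bar v}$ has cut at level $i_v$.

Call $a$ *interior* at $v$ if $z_a(v)$ is not a pivot of $v$. The interior members of $A^*_{\bar v}$ in one cell are consecutive in $<^*_v$ and unsampled. By (E2), there are fewer than $g$ of them. Loose players are interior, so all upper nodes pass.

Next, we claim that $|A_v\setminus A^*_v|\le dg$ at each depth $d\le h$. Suppose this holds at an upper node $v$. Keeping the order $<^*_v$, turn $A^*_v$ into $A_v$ by at most $dg$ exchanges of players. Then change the order to $<_v$. Both orders rank the cells alike, so only the cell in which the split falls matters. Within that cell, the orders differ by relocating fewer than $g$ interior players. By Lemma 7, each exchange or relocation brings at most one new player into either child. This proves the claim.

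Finally, let $v$ be an internal node with middle ancestor $u$. By (3), $K_v\subseteq K_u\subseteq A_u$. A cell of $v$ has fewer than $g$ loose members of $A^*_u$, and $|A_u\setminus A^*_u|\le hg$. Since $(h+1)g\le\Delta_2$, node $v$ passes. So all nodes pass. As $R_v\cup W_v=R_{v0}$, round 4 makes at most $s\cdot m/(sL)=m/L$ cuts. ∎

## B Appendix: Lower bounds

### B.1 Hard instances

A *hierarchy* is a sequence of partitions $\mathcal B_0,\dots,\mathcal B_{k+1}$ of the positions $[n]$ into intervals, each refining the next, with $\mathcal B_{k+1}=\{[n]\}$. The members of $\mathcal B_j$ are the *$j$-blocks*. For $x,i\in[n]$, let $d(x,i)$ be the least $j$ such that $x$ and $i$ share a $j$-block. Define
$$\kappa(x,i)=\operatorname{sgn}(x-i)\,\bigl(1+d(x,i)\bigr).$$

Divide the cake into equal *zones* $Z_0,\dots,Z_n$. Divide each zone into equal *slots*, numbered $-(k+2),\dots,k+2$ from left to right. Zones and slots are open on the left and closed on the right.

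An instance consists of a hierarchy and a bijection $\pi$ from players to positions. For each $i\in[n]$, player $a$ spreads value $1/(n+1)$ uniformly over slot $\kappa(\pi(a),i)$ of $Z_i$. It does the same over slot $0$ of $Z_0$. The $j$-block *of a player* is the one containing its position.

A query $\mathrm{Cut}_a(\alpha)$ with $\alpha>1/(n+1)$ returns a point of $a$'s slot in zone $i=\lceil\alpha(n+1)\rceil-1$. We call this query a *probe* $(a,i)$. Its answer is determined by $\alpha$ and $\kappa(\pi(a),i)$. The evaluation of that point by a player $b$ is determined by the point and the sign of $\kappa(\pi(b),i)-\kappa(\pi(a),i)$. The other cuts, and evaluations at them, have the same answers in all instances.

**Lemma 3.** *A connected proportional allocation orders the players by position. A protocol that outputs one has made, for each $0$-block $B$ with $|B|\ge2$, a probe $(a,i)$ with $\pi(a),i\in B$.*

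*Proof.* A zone is worth less than $1/n$ to every player. So each of the $n$ pieces has in its interior one of the $n$ points separating consecutive zones. Hence the $i$-th piece lies in $Z_{i-1}\cup Z_i$, up to endpoints, and overlaps both of its owner's slots there in positive length.

Let $\sigma(i)$ be the position of that owner, and let $y_i$ be the right endpoint of the piece. For $i<n$, the point $y_i$ lies strictly after the start of slot $\kappa(\sigma(i),i)$ of $Z_i$, and strictly before the end of slot $\kappa(\sigma(i+1),i)$. Thus
$$\kappa(\sigma(i),i)\le\kappa(\sigma(i+1),i).\tag{4}$$
If $\sigma$ is not the identity, let $i+1$ be the least index with $\sigma(i+1)<i+1$. Then $\sigma(i+1)\le i\le\sigma(i)$. The left side of (4) is nonnegative, the right side is nonpositive, and they are not both zero. This is a contradiction, so $\sigma$ is the identity.

Now let $i,i+1\in B$. Then $y_i$ lies in slot $0$ or $1$ of $Z_i$. Since $y_i$ is a cut point, it came from a probe $(a,i)$ with $d(\pi(a),i)=0$. ∎

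From now on we number the rounds backward. *Stage $k$* is the first round and *stage $1$* is the last.

### B.2 Randomized lower bounds

**Proof of Proposition 2.** A successful run makes at least $n-1$ cuts, which proves the bound if $q<2^{13}$. Otherwise, let $Q$ be the largest power of two with $Q\le q$, and put
$$\gamma=2^{-13}Q,\qquad n_j=2\cdot8^{-j}Q^{P_j-1}\quad(0\le j\le k),\qquad n_{-1}=n_0=2.$$
For $1\le j\le k$ and $t\ge j-1$, define
$$\theta_j=8^j\gamma\,n_{j-2},\qquad\lambda_{t,j}=n_{j-2}\,\theta_j^{\,t-j+1}.$$
Lemma 4 below shows that the $n_j$ are powers of two, that $n_k\le n$, and that
$$n_j\ge4^{j+1}\gamma\,n_{j-1}\quad\text{and}\quad n_t\ge\lambda_{t,j}\qquad(1\le j\le t\le k).\tag{5}$$

Let $n'=n_k\lfloor n/n_k\rfloor\ge n/2$. For $j\le k$, divide $[n']$ into $j$-blocks of size $n_j$, and make every position above $n'$ a singleton. A $(-1)$-block means a $0$-block.

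Choose $\pi$ uniformly at random, and announce the $k$-block of every player at the start. This identifies the players above $n'$, so we count only positions in $[n']$ and their players. Fix the coins of the protocol. Let $c_j$ be its expected number of probes in stage $j$, and let $C=\sum_jc_j$.

**Announcements.** At the end of stage $j$ we announce the following.

1. The $(j-1)$-block of every player.
2. For each probe $(a,i)$ of the stage, whether the $(j-2)$-block of $a$ is before, equal to, or after that of $i$. Equality is called a *hit*.
3. The positions of all players in each $(j-2)$-block that was hit. These positions and players become *dead*. Those that are not dead are *live*.

We check that the announcements so far determine all answers of stage $j$. Item 1 tells whether $d(\pi(b),i)\ge j$ for any player $b$ and level $i$, and if so it gives $\kappa(\pi(b),i)$.

Consider a probe $(a,i)$ with $d(\pi(a),i)<j$. If it is a hit, item 3 gives $\pi(a)$. Otherwise $d(\pi(a),i)=j-1$, and item 2 gives the sign of $\kappa(\pi(a),i)$.

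Consider an evaluation by $b$ of a probe $(a,i)$ from a stage $j'>j$. We may assume $d(\pi(b),i)\le j-1\le j'-2$. If the probe was a hit, then $b$ is dead and its position is known. Otherwise $|\kappa(\pi(a),i)|\ge j'>j\ge|\kappa(\pi(b),i)|$, which determines the answer.

Thus the probes of each stage are a function of the earlier announcements, which we call the *history*.

**The state at the start of stage $j$.** For a live player $a$, let $I_a^j$ be the set of positions in its $j$-block that agree with the item 2 answers to its own probes of stage $j+1$. For $j=k$ this is the whole block. The set $I_a^j$ is an interval made of whole $(j-1)$-blocks, and it contains $\pi(a)$.

Older item 2 answers are implied by the players' $j$-blocks. So, given the history, $\pi$ is uniform among the bijections that put dead players at their announced positions and each live $a$ in $I_a^j$.

Call a live player *free* if $I_a^j$ is its whole $j$-block, and *tracked* otherwise. Let $O_j$ consist of the dead positions and the positions of the tracked players. Call a live player *regular* at stage $j$ if at most half of $I_a^j$ lies in $O_j$. Regularity is used only in the analysis and is not announced.

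Suppose the live player $a$ makes $c$ probes in stage $j$. Let $\operatorname{dist}_j(a)$ be the least value of $|\pi(a)-i|$ over these probes $(a,i)$, or $\infty$ if $c=0$. For every $r\ge1$,
$$\Pr\bigl[a\text{ is regular at stage }j\text{ and }\operatorname{dist}_j(a)<r\ \big|\ \text{history}\bigr]\le\frac{4cr}{|I_a^j|}\qquad(r\in\mathbb N).\tag{6}$$
To see this, condition also on the positions of all tracked players other than $a$. Let $G$ be the part of $I_a^j$ not taken by these players or by dead ones. All other unplaced players in the block of $a$ are free, so $\pi(a)$ is uniform on $G$. Regularity requires $|G|\ge|I_a^j|/2$, and at most $2cr$ positions are at distance less than $r$ from a probe. This gives (6).

**Every hit needs a lucky stage.** For $1\le j\le t\le k$, call $a$ *$(t,j)$-lucky* if it is regular at stage $t$ and
$$|I_a^t|\ge\lambda_{t,j},\qquad\operatorname{dist}_t(a)<2\lambda_{t-1,j}.$$
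By (6), the expected number of such players is at most $8c_t/\theta_j$.

We claim that a player $a$ who is regular at stages $k,\dots,j$ and scores a hit in stage $j$ is $(t,j)$-lucky for some $t$. Take the least $t\ge j$ with $|I_a^t|\ge\lambda_{t,j}$. It exists by (5), since $|I_a^k|=n_k$.

- If $t=j$, the hit gives $\operatorname{dist}_j(a)<n_{j-2}=\lambda_{j-1,j}$.
- If $t>j$, then $|I_a^{t-1}|<\lambda_{t-1,j}\le n_{t-1}$, so $a$ is tracked at stage $t-1$. Hence $I_a^{t-1}$ is adjacent to a $(t-2)$-block that $a$ probed in stage $t$. This gives
$$\operatorname{dist}_t(a)<|I_a^{t-1}|+n_{t-2}\le2|I_a^{t-1}|<2\lambda_{t-1,j}.$$

In both cases the claim holds.

**Counting dead positions.** Let $N_j$ consist of

- the positions of the players $a$ that are free and regular at stage $j$ and have $\operatorname{dist}_j(a)<n_{j-1}$; and
- the $(j-2)$-blocks of the players that are $(t,j)$-lucky for some $t$.

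By (5) and (6),
$$\mathbb E|N_j|\;\le\;\frac{4c_jn_{j-1}}{n_j}+\frac{8Cn_{j-2}}{\theta_j}\;\le\;\frac{c_j}{4^j\gamma}+\frac{8C}{8^j\gamma}.\tag{7}$$

For a set $Y$ of positions, let $H(Y)$ be the union of all intervals that have more than half of their positions in $Y$. By Lemma 6, $Y\subseteq H(Y)$ and $|H(Y)|\le4|Y|$. Define
$$Y_k=\emptyset,\qquad Y_{j-1}=H(Y_j)\cup N_j.$$
These sets grow as the index decreases. Let $O_0$ be the set of positions that are dead at the end.

We show by downward induction that $O_j\subseteq Y_j$, starting from $O_k=\emptyset$. Take $x\in O_{j-1}\setminus O_j$. There are two possibilities.

- The position $x$ lies in a block hit in stage $j$ by a player $a$ that was live.
- We have $x=\pi(a)$, where $a$ is free at stage $j$ and tracked at stage $j-1$. Then $a$ probed its own $(j-1)$-block, so $\operatorname{dist}_j(a)<n_{j-1}$.

In both cases $x$ lies in the $(j-1)$-block of $a$, and so in $I_a^t$ for all $t\ge j$. If $a$ is not regular at some stage $t\ge j$, then $x\in H(O_t)\subseteq H(Y_j)$. Otherwise $x\in N_j$, using the claim in the first case. This completes the induction. By (7),
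$$\mathbb E|O_0|\;\le\;\sum_{j=1}^k4^{j-1}\,\mathbb E|N_j|\;\le\;\frac C{4\gamma}+\frac{2C}\gamma\sum_{j\ge1}2^{-j}\;\le\;\frac{3C}\gamma.\tag{8}$$

**Wrapping up.** Inequality (8) remains true after averaging over the coins. The probes supplied by Lemma 3 are hits in whichever stage they occur, so $|O_0|=n'$ on every successful run. Therefore $C\ge p\gamma n/6\ge2^{-17}pnq$. Some instance has at least this average cost. ∎

**Proof of Proposition 3.** Let $T$ bound the number of queries, and take $n$ large enough that $q\ge2^{13}$. We keep the preceding construction but hide the locations of the slots.

Independently in each zone $Z_i$ with $i\ge1$, set $J_{k+1}=Z_i$. For $d=k+1,\dots,0$, let $J_{d-1}$ be a uniformly random one of $M$ equal parts of the middle third of $J_d$. Slots $-(d+1)$ and $d+1$ are the left and right thirds of $J_d$, and slot $0$ is $J_{-1}$. The slots keep their order, so a correct allocation still reveals $\pi$ by the first part of Lemma 3.

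In each zone, announce $J_k$ at the start and $J_{j-1}$ at the end of stage $j$. Announce the whole chain of $Z_i$ when $i$ dies, or at the start if $i>n'$. The answers to cuts are determined as before.

An evaluation in stage $j$ at a point $y\in Z_i$ is also determined, unless $i$ is live and $y\in J_{j-1}$. Indeed, any player whose slot is not determined has that slot inside $J_{j-1}$. The exception has probability at most $1/M$ per query, since $J_{j-1}$ has not yet been announced.

Halt the protocol if an exception occurs. The chains are independent of $\pi$ and can be treated as coins, so (8) still holds. Given all announcements, the orders inside the live $0$-blocks are uniform and independent. If $|O_0|\le n'/2$, there are at least $n'/4$ such blocks. By Markov's inequality,
$$p\;\le\;\frac TM+\frac{6C}{\gamma n'}+2^{-n'/4}.$$
Taking $M\ge4T/p$ and $n$ large gives $C=\Omega(pnq)$. ∎

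### B.3 Deterministic lower bound

**Proof of Proposition 4.** If $n^{1/k}<4$, the bound $n-1$ suffices. Otherwise choose an even $s$ with $n^{1/k}/4\le s\le n^{1/k}/2$, so that $n\ge2s^k$.

Call a probe $(a,i)$ *internal* to a block if both $a$ and $i$ belong to it. At the start of stage $j$, the adversary has fixed the partitions down to $\mathcal B_j$ and the set of players of every $j$-block. It maintains the following invariant:

> Every $j$-block is either a singleton, or has size at least $2s^j$ and has received no internal probe.

Initially $\mathcal B_k=\{[n]\}$. Consider a $j$-block of size $m>1$ that receives $c$ internal probes in stage $j$. We refine it while creating at most $32c/s$ singletons. If $c\ge sm/32$, split it entirely into singletons and place its players arbitrarily. Otherwise proceed as follows.

1. At most $8c/s\le m/4$ players make more than $s/8$ internal probes. Place them in the leftmost positions, as singletons.
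2. Divide the remaining $m'\ge3m/4$ positions into $s/2$ nearly equal intervals. Since $m/s\ge2$, each has size between $m/s$ and $3m/s$.
3. Call an interval *heavy* if more than $m/4$ of the $c$ probes have their level in it, and *light* otherwise. Split the heavy intervals into singletons. They contain at most $(4c/m)(3m/s)=12c/s$ positions.
4. Match the $m'$ remaining players to the $m'$ remaining positions so that no player enters a light interval that it probed.

The matching in step 4 exists. Each player is barred from at most $(s/8)(3m/s)\le m'/2$ positions, and each position bars at most $m/4\le m'/2$ players. A balanced bipartite graph with sides of size $m'$ and minimum degree at least $m'/2$ has a perfect matching by Hall's theorem.

The light intervals become $(j-1)$-blocks, with the player sets given by the matching. They have size at least $m/s\ge2s^{j-1}$, so the invariant holds.

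Now take any probe $(a,i)$ made so far. If the $(j-1)$-block of $i$ is a singleton, then $\kappa(\pi(b),i)$ is determined for every $b$. Otherwise $a$ lies outside that block. In this case $\kappa(\pi(b),i)$ is determined for all $b$ outside the block, while for $b$ inside it,
$$|\kappa(\pi(b),i)|\le j<|\kappa(\pi(a),i)|.$$
So all cuts made so far, and all evaluations of them, have the same answers in every completion of the instance. This includes immediate evaluations.

After the last stage, complete $\pi$ arbitrarily. By Lemma 3 and the invariant, every $0$-block must be a singleton. Hence the protocol made at least $ns/32\ge n^{1+1/k}/128$ cuts. ∎

### B.4 Lemma for the lower bounds

**Lemma 4.** *In the proof of Proposition 2, the $n_j$ are powers of two, $n_k\le n$, and (5) holds.*

*Proof.* We have $n_k\le Q^{P_k-1}\le n$. By Lemma 5, $D=P_j-P_{j-1}\ge\max(1,j/3)$. Therefore the ratio $n_j/n_{j-1}=Q^D/8$ is a power of two and satisfies
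$$Q^D/8\;\ge\;\gamma\,2^{13D-3}\;\ge\;4^{j+1}\gamma.$$
This is the first part of (5). In particular, each ratio is at least $16\gamma=\theta_1$, which gives $n_t\ge2\theta_1^t=\lambda_{t,1}$.

For $j\ge2$, put $i=j-2$ and $h=t-i\ge2$. Substitution gives $\theta_j=Q^{P_i}/64$. Using $P_t\ge hP_i$ and $8^h\le64^{h-1}$, we obtain
$$n_t/n_i=8^{-h}Q^{P_t-P_i}\ge8^{-h}Q^{(h-1)P_i}\ge\theta_j^{\,h-1}.$$
Since $h-1=t-j+1$, this is the second part of (5). ∎

## C Appendix: Immediate evaluations

**Proof of Proposition 5.**

*Upper bound.* Merge rounds 1–3 of a phase into one round. Every sampled player cuts at the level of every internal node, and the whole pool evaluates these cuts. The first trimming is no longer needed. The rest of the proof of Lemma 1 is unchanged and gives expected cost $O(s^2L^5+m/L)$. A phase now uses up one round.

Let $\beta=\max(\beta_0,q)$. If one round remains or $m\le\beta$, use the one-round cut-only protocol. Otherwise run a phase in which $s$ is the largest power of $4$ not exceeding $(\beta m)^{1/2}/(4L^5)$. It costs $O(\beta m/L)$ and gives
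$$\beta m'\le32L^5(\beta m)^{1/2},\qquad m'\le m^{2/3}.$$
As in Section A.1, all phases together cost $O(\beta n)$.

With $x=\log(\beta m)$ and $\phi(x)=x-11\log x$, we have for large $\beta_0$
$$\phi(x')\le x/2+5\log(2x)-11\log(x/2)\le\phi(x)/2.$$
Initially $\phi(x)\le2^k\log\beta$. After $k-1$ phases, $\phi(x)\le2\log\beta$, so $m=O(\beta\log^{11}\beta)$. The last round then costs $O(n\beta\log^{11}\beta)$. Running the protocol with probability $p$ gives the upper bound.

*Lower bound.* If $q<4$, use the bound $p(n-1)$. Otherwise let $\gamma=\lfloor q/4\rfloor$, $n_0=2$, and $n_j=\gamma n_{j-1}^2$. Then $n_k=2(2\gamma)^{2^k-1}\le n$. Form the hierarchy, choose $\pi$, and make the initial announcement as in Section B.2.

After stage $j$, announce the $(j-1)$-block of every player. If the player and level of a probe share a $(j-1)$-block, that block dies and its players' positions are announced. Any other probe has $|\kappa|>j$, so these announcements determine all cuts and evaluations, as in Section B.3.

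At the start of stage $j$, the dead positions form whole $j$-blocks, and each live player is uniform in its own $j$-block. So a probe kills at most $n_{j-1}^2/n_j=1/\gamma$ new positions in expectation. By Lemma 3, success requires all $n'\ge n/2$ positions to die. The expected number of cuts is therefore at least $p\gamma n/2=\Omega(pnq)$. ∎

## D Folklore lemmas

**Lemma 5.** *We have $P_{k+3}=3P_k$ for $k\ge1$. Moreover, $P_{i+h}\ge hP_i$ for $i\ge0$ and $h\ge1$, and $P_j-P_{j-1}\ge\max(1,j/3)$ for $j\ge1$.*

*Proof.* Consider a partition of an integer that is at least $2$. Its product does not decrease if we merge a part $1$ into another part, replace a part $x\ge4$ by $2$ and $x-2$, or replace $2,2,2$ by $3,3$. So some optimal partition consists of threes and at most two twos, which gives the recurrence.

Appending a part $h$ gives $P_{i+h}\ge hP_i$. The differences $P_j-P_{j-1}$ begin $1,1,1,2$, and from $j=2$ onward they triple every three steps. ∎

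**Lemma 6 (Maximal inequality on the line).** *For every set $Y$ of positions, $Y\subseteq H(Y)$ and $|H(Y)|\le4|Y|$.*

*Proof.* Singleton intervals give the inclusion. Among the intervals that define $H(Y)$, take a minimal family with the same union. No point lies in three of its members, since one of the three would be covered by the other two. Summing over this family gives $|H(Y)|\le\sum_I|I|\le2\sum_I|I\cap Y|\le4|Y|$. ∎

**Lemma 7.** *Split a linearly ordered finite set into its $r$ lowest members and the rest. If one member is removed and one is inserted anywhere, then each part gains at most one new member.*

*Proof.* If the inserted member joins the part that lost a member, no other member changes parts. Otherwise exactly one other member crosses the split, in the direction that restores the sizes. ∎
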